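# A Sharp Curvature Threshold for Disk Conformal Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disk conformal energy minimization (CEM) seeks a local minimizer of $E_D-\beta A$ with $\beta=1$, where $E_D$ is the Dirichlet energy and $A$ is the image area. Kuo, Lin, Yueh, and Yau proved, under a technical assumption, that a local minimizer with a bijective boundary map exists once $\beta$ exceeds a mesh-dependent threshold. We determine how large this threshold can be, up to absolute constant factors. Among disk meshes with positive cotangent weights and total positive interior curvature at most $\omega$, its supremum has order $(\pi-\omega)^{-1/2}$ if $\omega<\pi$ and is infinite if $\omega\geq\pi$. The upper bound is independent of the number of vertices, the smallest angle, and the negative curvature. For planar meshes with positive weights, the supremum lies between $5/4$ and $\pi$. In particular, there are arbitrarily large planar Delaunay meshes on which every order-preserving local minimizer of the conformal energy is constant.

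**Key words.** conformal energy, Delaunay mesh, local minimizer, total curvature, lower bound

**AMS subject classifications.** 52C26, 53C45, 65D18, 68U05

## 1. Introduction

A disk parameterization of a triangular mesh places the boundary vertices in order on the unit circle and the other vertices inside it. Its failure to be conformal is measured by $E_D-A$, the excess of the Dirichlet energy over the image area. Constant maps make this excess zero, so a useful parameterization has to be sought among the local minimizers.

Yueh et al. [15] proposed an iteration for this problem. Kuo, Lin, Yueh, and Yau [10] then developed a convergent CEM (CCEM) algorithm and studied existence through the family $E_D-\beta A$. Under their Assumption 5.3, they obtained a local minimizer with distinct boundary angles for all $\beta$ above some $\hat\beta$ [10, Theorem 5.6]. This covers the conformal energy only if $\hat\beta<1$, which is left as a hypothesis [10, Remark 5.7]. Later, Tan and Zhang [14] used an adaptively weighted area penalty to prevent collapse in practice. Zhang and Tan [16] studied convergence under refinement, subject to conditions on the triangulation. To our knowledge, $\hat\beta$ has not been estimated, and no mesh with $\hat\beta>1$ has been exhibited.

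Guarantees are known for some related problems. For a triangular target, Dym, Lipman, and Slutsky [7] obtain bijective maps of planar Delaunay meshes from a linear system. Bishop [3] proved that the Delaunay-based initial guess of the CRDT algorithm is within a bounded quasiconformal distance of the conformal solution. Bonk and Lang [5] constructed bi-Lipschitz parameterizations of complete Alexandrov planes with positive curvature below $2\pi$ and finite negative curvature. For CEM, the critical curvature turns out to be $\pi$.

In this paper, we show how far the existence theorem of [10] can be improved. All meshes have positive cotangent weights, and $\omega^+$ is the sum of the positive angle defects at interior vertices. There are three results.

- If $\omega^+<\pi$, then $E_D-\beta A$ has a bijective global minimizer for every $\beta>C(\pi-\omega^+)^{-1/2}$. The constant $C$ is absolute, and Assumption 5.3 of [10] is not needed.
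- Both the value $\pi$ and the exponent $1/2$ are optimal. This is shown by convex pyramids with acute faces and any prescribed number $n\geq3$ of boundary vertices.
- The hypothesis $\hat\beta<1$ can fail even in the plane. Some planar meshes have no nontrivial local minimizer for any $0<\beta\leq5/4$, while every planar mesh has one for all $\beta\geq\pi$.

We write $|S|$ for area, $\ell(\Gamma)$ for length, $\ell_e$ for the length of an edge, and $\operatorname{dist}$ for intrinsic distance. The letters $c$ and $C$ without subscripts denote positive absolute constants that may change from line to line.

Section 2 defines the thresholds, and Section 3 constructs the examples. Section 4 proves the geometric estimates used for the upper bound in Section 5. Section 6 treats flat meshes, and Section 7 concludes.

## 2. Discrete CEMs and their thresholds

Let $\mathcal M$ be a simplicial disk made of Euclidean triangles, with boundary vertices $v_1,\dots,v_n$ in cyclic order. The weight of an edge is

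$$c_e=\tfrac12\sum\cot\alpha ,$$

where the sum runs over the one or two angles opposite $e$. We call $\mathcal M$ a *Delaunay mesh* if all weights are positive, as in [10, (3.3)]. In [10], the interior vertices must also form a connected graph adjacent to every boundary vertex. Our examples have this property, and our upper bounds do not need it.

A *configuration* consists of boundary values $f_j=e^{\mathrm i\theta_j}$, up to rotation, with *gaps* $\delta_j=\theta_{j+1}-\theta_j\geq0$, where $\theta_{n+1}=\theta_1+2\pi$. It is *trivial* if one gap equals $2\pi$. We extend $f$ harmonically to the interior vertices and put

$$E_D=\frac12\sum_{e=[u,v]}c_e|f(u)-f(v)|^2,\qquad A=\frac12\sum_j\sin\delta_j,\qquad E_\beta=E_D-\beta A. \tag{2.1}$$

Any other extension has at least this Dirichlet energy. Minimizers are always taken among configurations, as in [10, (5.2)]. Define

$$\beta_0(\mathcal M)=\inf_{A>0}\frac{E_D}{A},$$

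$$\hat\beta(\mathcal M)=\inf\{b\geq0: E_\beta\text{ has a nontrivial local minimizer for all }\beta>b\}.$$

The first lemma removes the assumption from [10, Theorem 5.5]. It uses the crossing-path argument familiar from proofs of Tutte's embedding theorem.

**Lemma 2.1.** *On a Delaunay mesh, every nontrivial local minimizer of $E_\beta$ with $\beta>0$ has positive gaps and maps $\mathcal M$ bijectively onto an inscribed polygon. For $\beta>\beta_0$, every global minimizer is nontrivial. Hence $\hat\beta\leq\beta_0$.*

*Proof.* Suppose that $v_r,\dots,v_s$ is a maximal run of at least two vertices joined by zero gaps. Rotate their common image to $1$ and let $y=\operatorname{Im}f$. By nontriviality, $\delta_{r-1},\delta_s\in(0,2\pi)$. Moving $v_s$ forward is feasible, so

$$-\sum_{e=[v_s,u]}c_e\,y(u)-\frac\beta2(1-\cos\delta_s)\geq0 .$$

Thus $v_s$ has a neighbor with $y<0$. By the maximum principle, a path in $\{y<0\}$ joins this neighbor to a boundary vertex $v^-$. Moving $v_r$ backward similarly gives a path from $v_r$ through $\{y>0\}$ to a boundary vertex $v^+$. The two paths are disjoint, but their ends have the cyclic order $v_r,v_s,v^+,v^-$. This contradicts planarity.

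Bijectivity now follows from Floater's theorem [8]: a convex combination map whose boundary vertices are, in order, the corners of a strictly convex polygon is injective. Finally, $\min E_\beta<0$ for $\beta>\beta_0$, while trivial configurations have energy zero. ∎

Consequently, at a nontrivial local minimizer the gradient in $\theta$ vanishes and the Hessian is positive semidefinite. We call these the *optimality conditions*.

*Remark 2.2.* With our weights, $E_D$ is the Dirichlet integral of the piecewise linear map. Formula (3.2b) of [10] prints twice this weight on boundary edges. That convention at most doubles the upper bounds, and the proofs in Section 3 apply to it with the same conclusions.

## 3. Nonexistence of the nontrivial local minimum

We begin with a pyramid whose base has two long sides and a chain of very short ones.

**Theorem 3.1.** *Let $n\geq3$, $\pi/3\leq\gamma<\pi/2$, and $0<\varepsilon<1/630$. There is a convex pyramid whose lateral surface is a Delaunay mesh with acute faces, $n$ boundary vertices, and $\omega^+=2\pi-2\gamma-\varepsilon$, on which $E_\beta$ has no nontrivial local minimizer for*

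$$0<\beta\leq(70\varepsilon)^{-1/2}-3 .$$

*Proof.* Put $m=n-2$ and label the boundary $v_0,\dots,v_{m+1}$. Use isosceles faces with unit legs. The two faces at $v_0$ have apex angle $\gamma$, and the others have apex angle $\varepsilon/m$. As chords of a circle, the bases subtend a total angle below $2\pi$ at radius $1$ and above $2\pi$ at radius $\sin(\gamma/2)$. They therefore form a cyclic polygon of circumradius less than $1$, and the pyramid exists.

Each short edge has weight $K\geq m/(3\varepsilon)$. The weights $s_j$ of the legs have sum $\Sigma\leq3$, and $s_0=\tan(\gamma/2)\leq\Sigma/2$. Eliminating the apex adds the weight $s_is_j/\Sigma$ between $v_i$ and $v_j$. Hence

$$E_D=K\sum_{j=1}^m(1-\cos\delta_j)+\sum_{i<j}b_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr),$$

where $b_{ij}\geq0$, $\sum b_{ij}\leq3$, and $B:=\sum_jb_{0j}\geq s_0/2>1/5$.

Let $\lambda=3+\beta$, so that $\varepsilon\lambda^2\leq1/70$. Suppose that a nontrivial local minimizer exists. For $1\leq j\leq m$, rotate $f_1,\dots,f_j$ together. The optimality conditions give

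$$K|\sin\delta_j|\leq3\max_{i,l}|\sin(\theta_i-\theta_l)|+\frac\beta2|\cos\delta_j-\cos\delta_0|\leq\lambda,\qquad K\cos\delta_j\geq-\lambda. \tag{3.1}$$

Since $K>2\lambda$, we have $\cos\delta_j>0$. Therefore

$$d:=\sum_{j=1}^m|f_{j+1}-f_j|\leq2\sum_{j=1}^m|\sin\delta_j|\leq6\varepsilon\lambda. \tag{3.2}$$

As a function of $f_0$, the energy is a constant minus $\operatorname{Re}(\bar f_0z)$, where

$$z=\sum_jb_{0j}f_j+\frac{\mathrm i\beta}2(f_{m+1}-f_1).$$

Here $|z-Bf_1|\leq\lambda d<B$. Thus $f_0=z/|z|$ and $|f_0-f_1|\leq2\lambda d/B\leq10\lambda d$, so all boundary images are within $11\lambda d$ of each other.

The first inequality in (3.1) now gives $K|\sin\delta_j|\leq11\lambda^2d$. As in (3.2), we obtain $d\leq66\varepsilon\lambda^2d$. Hence $d=0$, contrary to Lemma 2.1. ∎

The second example is roughly a half-disk with thin teeth along its arc. Long teeth destabilize the maps that spread out the arc, while short teeth destabilize the maps that spread out a single tooth. A height of $0.9$ does both.

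**Theorem 3.2.** *For every sufficiently large $m$, there is a planar Delaunay mesh with $2m+1$ boundary vertices and $m$ interior vertices on which $E_\beta$ has no nontrivial local minimizer for $0<\beta\leq5/4$. Its interior vertices form a connected graph adjacent to every boundary vertex.*

*Proof.* **Step 1: the mesh.** Let $h=\pi/(m-2)$ and $u_j=e^{\mathrm ijh}$ for $0\leq j\leq m$. Let $p_j\in[u_{j-1},u_j]$ be at a small distance $\eta$ from $u_{j-1}$. Place $t_j$ at distance $0.9$ from $p_j$ along the outward normal of this chord.

The boundary is $u_0,t_1,u_1,\dots,t_m,u_m$. The faces are

$$[u_{j-1},t_j,p_j],\quad[p_j,t_j,u_j],\quad[p_j,u_j,p_{j+1}]\ (j<m),\quad[u_m,u_0,p_1],\quad[u_m,p_1,p_m],$$

together with a triangulation of the cyclic polygon $p_1\cdots p_m$. Define the acute angle $\psi$ by $\tan\psi=2\sin(h/2)/0.9$. As $\eta\to0$, the opposite angles have the following limits.

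| Edge | Opposite angles |
|---|---|
| $[u_{j-1},p_j]$ | $0,\ 0$ |
| $[p_j,t_j]$ | $\pi/2,\ \pi/2-\psi$ |
| $[p_j,u_j]$, $j<m$ | $\psi,\ h$ |
| $[p_m,u_m]$ | $\psi,\ h/2$ |
| $[p_j,p_{j+1}]$ | $\pi-h,\ h/2$ |
| $[u_m,p_1]$ | $(\pi+h)/2,\ \pi/2-h$ |
| $[u_m,u_0]$ | $(\pi-h)/2$ |

These edges have positive weights for small $\eta$. The weight of $[p_1,p_m]$ tends to zero, and it is positive because $u_m$ is outside the circle through the $p_j$. The remaining edges have weight zero. They are the boundary edges at the $t_j$ and the diagonals of $p_1\cdots p_m$.

Move each $p_j$ away from $t_j$ by a generic small amount, and use the Delaunay diagonals. All weights become positive. We take this perturbation small enough to preserve the limits as $\eta\to0$.

The weight of $[u_{j-1},p_j]$ tends to infinity, so this edge is contracted in the limit. As a quadratic form in the boundary values, $E_D$ converges to the energy of the connected network with weights

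$$K=\tfrac12\bigl(\cot\psi+\cot\tfrac h2\bigr),\qquad \mu=\tfrac12\tan\psi,\qquad \kappa=\tfrac12\tan h$$

on $[u_{j-1},u_j]$, $[u_{j-1},t_j]$, and $[u_m,u_0]$, respectively. As $m\to\infty$,

$$K/m\to1.45/\pi>0.46,\qquad K\mu\to29/36,\qquad\kappa\to0. \tag{3.3}$$

**Step 2: the limit network.** We claim that, for large $m$ and $0\leq\beta\leq5/4$, only trivial configurations satisfy the optimality conditions for this network.

Let $a_j$ and $b_j$ be the gaps before and after $t_j$. Put $x_j=a_j+b_j$, and let $g$ be the gap from $u_m$ to $u_0$. Increasing $b_j$ at the expense of $g$ gives

$$K\sin x_j=\frac\beta2(\cos b_j-\cos g)+\kappa\sin g,\qquad K\cos x_j\geq-\beta-\kappa. \tag{3.4}$$

Thus each $x_j$ is within $(5/4+o(1))/K$ of $0$ or $2\pi$.

*Case I. All $x_j$ are near $0$.* Put $\phi=\sum x_j=2\pi-g$. We use $1-\cos\phi\leq0.73\phi$ for $\phi\geq0$, a form of the Goemans–Williamson inequality [9]. Summing (3.4) gives

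$$(1-o(1))K\phi\leq m\bigl(\tfrac58(1-\cos\phi)+\kappa\phi\bigr)\leq m(0.457+\kappa)\phi .$$

By (3.3), $\phi=0$, and the configuration is trivial.

*Case II. Some $x_j=2\pi-d$ is near $2\pi$.* Then $g\leq d$. With $x_j$ fixed, the energy as a function of $a_j$ is a constant minus $\operatorname{Re}(e^{\mathrm ia_j}z)$, where

$$z=\mu-\beta\sin(d/2)e^{\mathrm id/2}.$$

The optimality conditions say that $e^{\mathrm ia_j}z$ is real and nonnegative. By (3.3),

$$\beta\sin(d/2)\leq\frac{25/32+o(1)}K\leq0.98\mu .$$

Hence $\operatorname{Re}z\geq0.02\mu$ and $|\operatorname{Im}z|\leq\mu d/2$. It follows that $a_j$ and $b_j$ are within $26d$ of multiples of $2\pi$. Now (3.4) gives $K\sin d\leq Cd^2+\kappa d$. For large $m$ this forces $d=0$, and then $a_j$ or $b_j$ equals $2\pi$. The claim follows.

**Step 3: small $\eta$.** Fix such an $m$. Suppose that nontrivial local minimizers exist along a sequence $\eta\to0$, with parameters in $(0,5/4]$. The optimality conditions pass to the limit. By Step 2, the boundary images therefore have real arguments $\phi_i$ whose spread $d>0$ tends to zero.

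Let $q_{ij}\geq0$ be the weights obtained by eliminating the interior vertices. Stationarity under scaling of all $\phi_i$ gives

$$\sum_{i<j}q_{ij}(\phi_i-\phi_j)\sin(\phi_i-\phi_j)=\frac\beta2\sum_j(\phi_{j+1}-\phi_j)\bigl(\cos(\phi_{j+1}-\phi_j)-1\bigr),$$

with cyclic indices. The right side is $O(d^3)$. Since the limit network is connected, the left side is at least a fixed positive multiple of $d^2$. This is a contradiction. ∎

*Remark 3.3.* The convergence theorem [10, Theorem 4.1] concludes that the gradients along the CCEM iterates tend to zero. On the meshes of Theorem 3.2, this cannot be strengthened to convergence to a nontrivial order-preserving local minimizer, whatever the initial map or step rule.

## 4. Geometry of meshes with positive curvature below $\pi$

The curvature of an interior vertex is $2\pi$ minus its angle sum. For a set $U$, let $\omega^+(U)$ and $\omega^-(U)$ be the sums of the positive and negative parts over the interior vertices in $U$, and put $\omega(U)=\omega^+(U)-\omega^-(U)$. Throughout Sections 4 and 5, $\mathcal M$ is a Delaunay mesh with

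$$\sigma:=\pi-\omega^+(\mathcal M)>0 .$$

We use four standard facts.

**(G1) Empty disks** [4, Proposition 10]. The double $D\mathcal M$ along the boundary is Delaunay. The inclusion of each triangle therefore extends to a locally isometric immersion of its open circumdisk into $D\mathcal M$ that avoids all vertices. The Voronoi cell of an interior vertex $v$ consists of flat triangles spanned by $v$ and adjacent circumcenters. Its area is $\frac14\sum_{e\ni v}c_e\ell_e^2$.

The angle opposite a boundary edge $e$ is acute, so the adjacent circumdisk contains the inner open half-disk with diameter $e$. In particular, the midpoint of $e$ is at distance at least $\ell_e/2$ from every vertex.

**(G2) Parallel sets** (Fiala's inequality; see [6, Chapter 1]). Let $S$ be a compact polyhedral surface with boundary. Put $S_t=\{x:\operatorname{dist}(x,\partial S)>t\}$ and $L(t)=\ell(\partial S_t)$. Then $|S\setminus S_t|=\int_0^tL$, and for almost every $t$,

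$$0\leq L(t)\leq\ell(\partial S)-\int_0^t\bigl(2\pi\chi(S_u)-\omega(S_u)\bigr)\,du .$$

If $S$ is a disk, the components of $S_u$ are disks. If $S$ is an annulus, they are disks or annuli.

**(G3) Angle comparison** [1, 12]. Let $\Delta$ be a polyhedral disk bounded by three paths that are shortest in $\Delta$. Let $\alpha$ be a corner angle, and let $\alpha_0$ be the corresponding angle of the planar triangle with the same side lengths. Then $\min(\alpha,\pi)\leq\alpha_0+\omega^+(\operatorname{int}\Delta)$.

**(G4) Area of neighborhoods.** Let $U$ be the open or closed $s$-neighborhood of $N$ points in a polyhedral surface, and suppose that $U$ avoids the boundary. Then

$$|U|\leq\tfrac12s^2\bigl(2\pi N+\omega^-(U)\bigr).$$

Indeed, the last straight piece of a shortest path starts at one of the $N$ points or at a negatively curved vertex $v$. In the second case it makes angles at least $\pi$ on both sides with a fixed shortest path to $v$. This leaves an interval of directions of length $\omega^-(v)$.

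We next choose a length scale. Call an open ball in $\mathcal M$ *admissible* if it contains no boundary vertex and has $\omega^-\leq2\pi$. By compactness, there is an admissible ball $B(p,R)$ of largest radius. By (G1) and reflection, every circumradius is at most $R$.

A triangle of circumradius $r$ contributes $r\cos\alpha$ to $c_e\ell_e$. Its three contributions to $\sum c_e\ell_e^2$ add up to twice its area. Let $W$ be a union of triangles, and let $\Gamma$ be a set of edges of $\partial W$ that includes all those interior to $\mathcal M$. It follows that

$$c_e\ell_e\leq2R,\qquad\sum_{e\subset W,\ e\notin\Gamma}c_e\ell_e^2\leq2|W|+R\,\ell(\Gamma). \tag{4.1}$$

**Lemma 4.1.** *Every union $W$ of triangles satisfies $|W|\leq7R\,\ell(\partial W)$.*

*Proof.* By splitting $W$ into edge-connected components and filling their holes, we may assume that it is a disk. Put $L=\ell(\partial W)$. By (G2), $|W\setminus W_{3R}|\leq3RL$. If $W_{3R}$ is nonempty, (G2) also gives $R\,\omega^-(W_R)\leq L$.

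Choose a maximal set of points in $W_{3R}$ with pairwise distances greater than $2R$, and let $N$ be its size. The closed $R$-balls about these points are disjoint and lie in $W_R$. By the maximality of $R$, each has $\omega^->2\pi$. Hence $2\pi N\leq\omega^-(W_R)$.

The closed $2R$-balls cover $W_{3R}$ and also lie in $W_R$. By (G4), $|W_{3R}|\leq4R^2\omega^-(W_R)\leq4RL$. ∎

The next lemma explains the threshold $\pi$. Up to curvature, each boundary edge subtends at most a right angle at any vertex, so two edges leave an angle of at least $\pi-\omega^+$ for the rest of the boundary. The angle count is modeled on estimates for the measure of rays on open surfaces [11].

**Lemma 4.2.** *Let $S$ be a disk formed by triangles of $\mathcal M$. Select $k\leq2$ edges of $\partial S$ that lie on $\partial\mathcal M$. Let $\Gamma$ be $\partial S$ with their relative interiors removed, and put $w=\ell(\Gamma)$.*

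*(a) If $k\leq1$, every point of $S$ is within distance $2w$ of a vertex of $\Gamma$.*

*(b) If $k=2$ and $w\leq\sigma R$, then $|S|\leq4\pi Rw/\sigma$.*

*Proof.* Distances are measured in $S$. We first show that every vertex $q$ of $S$ satisfies

$$\bigl(2\pi-\omega^+(\mathcal M)-k\pi/2\bigr)\operatorname{dist}(q,\Gamma)\leq w. \tag{4.2}$$

We may assume that $D=\operatorname{dist}(q,\Gamma)>0$. Mark the ends of the selected edges, and mark further points that divide $\Gamma$ into arcs of length at most $s$, where $s$ is small. Join $q$ to the marked points by a tree of shortest paths, and cut $S$ along this tree.

Each piece with a corner at $q$ is a disk $\Sigma$ bounded by two shortest paths from $q$ and a base on $\partial S$. The base is a selected edge or a short arc of $\Gamma$. Let $\alpha$ be the angle of $\Sigma$ at $q$.

*Case I. The base is a selected edge $[a,b]$.* The angles of $\Sigma$ at $a$ and $b$ sum to at least $\pi/2$. Otherwise, the straight rays in these directions meet inside the half-disk on $[a,b]$. Shortest paths bend only at vertices, so by (G1) the two sides follow these rays and cross at a point that is not a vertex. Switching sides there would give a shortest path to $q$ with a corner at that point, which is impossible.

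Along its two sides, $\Sigma$ has interior angles at least $\pi$. The Gauss–Bonnet formula now gives

$$\alpha\leq\pi/2+\omega^+(\operatorname{int}\Sigma).$$

*Case II. The base has length $s'\leq s$.* Join its ends by a shortest path in $\Sigma$. A subpath cuts off a triangle at $q$ with two sides of length at least $D-s$ and a third of length at most $s'$. Its comparison angle is at most $2\arcsin\frac{s'}{2(D-s)}$, which is less than $\sigma$ for small $s$. By (G3), $\alpha<\pi$ and

$$\alpha\leq(1+o(1))\,s'/D+\omega^+(\operatorname{int}\Sigma)\qquad(s\to0).$$

The angles at $q$ sum to $2\pi-\omega(q)$, and the interiors of the pieces are disjoint and omit $q$. Summing and letting $s\to0$ proves (4.2).

For (a), put $\rho=\max_S\operatorname{dist}(\cdot,\Gamma)$. If $k=0$, then (G2) gives $\pi\rho\leq w$. If $k=1$, double $S$ along the selected edge. The result $\hat S$ is a disk with perimeter $2w$ and positive curvature below $2\pi$. By (4.2), $\hat S_u$ contains no vertex for $u\geq2w/\pi$. Thus (G2) gives $2\pi(\rho-2w/\pi)\leq2w$. In both cases $\rho\leq w$, and (a) follows.

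For (b), double $S$ along both edges to obtain an annulus $\hat S$. If the edges share a vertex, first cut off an arbitrarily small corner there. By (4.2), $\hat S_u$ contains no vertex for $u\geq w/\sigma$. Since $\chi(\hat S_u)\geq0$, (G2) gives

$$L(t)\leq2w+2\pi w/\sigma\leq4\pi w/\sigma .$$

Every point of a triangle is within $R$ of one of its vertices, so $\rho\leq R+w/\sigma\leq2R$. Integrating yields $2|S|\leq8\pi Rw/\sigma$. ∎

## 5. Existence of the nontrivial local minimum

We obtain boundary gaps from electrical flows in the dual graph. For a function $\xi$ on oriented edges that changes sign under reversal, put $\|\xi\|^2=\sum_ec_e\xi_e^2$.

Delete a set $Z$ of interior vertices and their incident edges. We call the bounded faces of the remaining plane graph *cells*. Fix a source cell $F$ and a set $X$ of at most two boundary edges. For a union $S$ of cells, let $\Lambda(S)$ be the total length of the edges of $\partial S$ outside $X$. The *cut value* is

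$$w=\min_{S\supset F}\Lambda(S)>0 .$$

The minimum is attained by a disk, since we may keep the edge-connected component of $F$ and fill its holes.

A *unit flow* is a function $\xi$ on the remaining oriented edges whose sum around $F$ is $1$ and whose sum around every other cell is $0$. We also require $\xi=0$ on $X$ and $\xi\geq0$ on the positively oriented boundary. Its boundary values then form a probability distribution.

The next lemma is a Cheeger-type estimate. See [2] for related bounds on resistance by isoperimetry.

**Lemma 5.1.** *There is a unit flow with $\|\xi\|^2\leq CR/w$.*

*Proof.* Among functions $\varphi$ on the faces that equal $1$ on $F$ and $0$ on the outer face, minimize

$$\mathcal E=\sum_{e\notin X}(\Delta_e\varphi)^2/c_e .$$

Here $\Delta_e\varphi$ is the value on the left of $e$ minus the value on the right. The minimizer takes values in $[0,1]$, and $\xi_e=\Delta_e\varphi/(c_e\mathcal E)$ is a unit flow with $\|\xi\|^2=1/\mathcal E$.

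Choose an interval $(u_0-\frac16,u_0+\frac16)\subset(0,1)$ that avoids the values of $\varphi$ on the cells adjacent to $X$. For $0<h<\frac16$, put

$$G(h)=\int_{u_0-h}^{u_0+h}\Lambda(\{\varphi>u\})\,du\geq2wh,\qquad W=\{u_0-h<\varphi\leq u_0+h\}.$$

For almost every $h$, the edges outside $X$ that are cut at the levels $u_0\pm h$ have total length at most $G'(h)$. They include all edges of $\partial W$. Every other edge contributing to $G(h)$ is interior to $W$.

By (4.1) and Lemma 4.1, the sum of $c_e\ell_e^2$ over all contributing edges is at most $17R\,G'(h)$. The Cauchy–Schwarz inequality gives $G^2\leq17R\,\mathcal E\,G'$. Integrating $G'/G^2$ over $(\frac1{12},\frac16)$, we obtain

$$\frac6w\geq\frac1{G(1/12)}\geq\frac1{204R\,\mathcal E}.\qquad∎$$

**Lemma 5.2.** *If every gap is at most $7\pi/4$ and every two gaps sum to at most $2\pi(1-\tau)$, then $A\geq c\tau$.*

*Proof.* Some two boundary images are at distance at least $2\sin(\pi/8)$. The line through them meets the circle at an angle of at least $\pi/8$, and every boundary image is within $3A$ of this line. If $A$ is below a suitable absolute constant, the images therefore lie on two disjoint arcs of total length at most $CA$. Hence $2\pi\tau\leq CA$. For larger $A$ the claim is immediate. ∎

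**Theorem 5.3.** *Every Delaunay mesh with $\omega^+(\mathcal M)<\pi$ satisfies*

$$\hat\beta(\mathcal M)\leq\beta_0(\mathcal M)\leq\frac{C}{\sqrt{\pi-\omega^+(\mathcal M)}} .$$

*Proof.* By Lemma 2.1, it suffices to construct a configuration with $A>0$ and $E_D\leq CA/\sqrt\sigma$.

Let $Z=\{v:\operatorname{dist}(p,v)<R/4\}$, and let $F$ be a cell containing $p$. The boundary vertices of a minimizing disk lie outside $Z$. By Lemma 4.2(a), the cut value is at least $R/8$ unless that disk has two edges of $X$ on its boundary.

Take the flow of Lemma 5.1 for $X=\emptyset$. Take a second flow for which $X$ consists of a boundary edge of largest mass under the first. Their average $\xi$ has $\|\xi\|^2\leq C$ and gives every boundary edge mass at most $3/4$.

Let $e_1,e_2$ be the two heaviest boundary edges for $\xi$. Every other pair has mass at most $7/8$. Let $w$ and $\zeta$ be the cut value and the flow for $X=\{e_1,e_2\}$.

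*Case I. $w\geq\sigma R/1000$.* Put $t=\sqrt\sigma/4<1/2$ and $\xi^t=(1-t)\xi+t\zeta$. Then $\|\xi^t\|^2\leq C$. Each boundary edge has mass at most $7/8$, and each pair has mass at most $1-t/8$.

The sum of $\xi^t$ around any cycle is an integer. Hence there are unit complex numbers $g(v)$, for $v\notin Z$, with

$$g(v)/g(u)=\exp\bigl(2\pi\mathrm i\,\xi^t_{[u,v]}\bigr).$$

Their boundary values form a configuration, and $A\geq c\sqrt\sigma$ by Lemma 5.2.

To extend across $Z$, let $\eta(v)$ be $4\operatorname{dist}(p,v)/R-1$ truncated to $[0,1]$. Put $f=\eta g$ outside $Z$ and $f=0$ on $Z$. Writing $d\eta$ for the differences of $\eta$ along edges, we have

$$E_D\leq\|d\eta\|^2+4\pi^2\|\xi^t\|^2 .$$

Every edge with $d\eta\neq0$ has an endpoint in $B(p,R/2)$. By (G1), $\|d\eta\|^2$ is at most $64/R^2$ times the total area of the Voronoi cells of the vertices in this ball.

Shrink each of these Voronoi cells by the factor $1/2$ toward its vertex. The resulting sets are disjoint and lie in the $R$-ball about $p$ in $D\mathcal M$. That ball has $\omega^-\leq4\pi$, so its area is at most $3\pi R^2$ by (G4). Thus $\|d\eta\|^2\leq C$ and $E_D\leq C$, as required.

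*Case II. $w<\sigma R/1000$.* Here we construct a thin polygon whose energy is also small.

The minimizing disk has both $e_1$ and $e_2$ on its boundary. Counting either edge as part of $\Gamma$ in Lemma 4.2(a) gives $w+\ell_{e_i}\geq R/8$. Hence $\ell_{e_i}\geq R/10$, and the midpoint $z$ of $e_1$ is at distance at least $R/20$ from every vertex.

Now take $Z=\emptyset$, keep $X$, and use the triangle on $e_1$ as the source. The previous disk contains this triangle, so the new cut value satisfies $w'\leq w<R/300$. Let $S$ be a minimizing disk. By Lemma 4.2(a) applied to $z$, both $e_1$ and $e_2$ lie on $\partial S$. The rest of $\partial S$ consists of disjoint paths $\Gamma_1$ and $\Gamma_2$ of total length $w'$, one of which may be a single vertex.

A shortest edge path in $S$ from $\Gamma_1$ to $\Gamma_2$ has length $l\geq R/50$. This is clear if it is $e_1$ or $e_2$. Otherwise, it cuts off a disk containing $e_1$, and Lemma 4.2(a) gives $R/20\leq2(l+w')$.

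For $v\in S$, let $x(v)$ be $50/R$ times the edge-path distance in $S$ from $\Gamma_1$, truncated at $1$. Outside $S$, put $x=0$ on the side of $\Gamma_1$ and $x=1$ on the side of $\Gamma_2$. By (4.1) and Lemma 4.2(b),

$$\|dx\|^2\leq\frac C{R^2}\bigl(|S|+Rw'\bigr)\leq\frac{Cw'}{\sigma R}.$$

Along $\partial\mathcal M$, the function $x$ changes by $\pm1$ on $e_1$ and $e_2$ and is otherwise constant.

Take the flow of Lemma 5.1 for the new source, and change its value on $e_1$ from $0$ to $-1$. Its sum around every triangle is now zero, so it equals $dy$ for some function $y$. Since $c_{e_1}\leq20$ by (4.1), we have $\|dy\|^2\leq CR/w'$.

Set $t=w'/(R\sqrt\sigma)<1$ and $f=\exp\bigl(\mathrm i(\pi x+ty)\bigr)$. The gaps are $\pi-t$ on $e_1$, $\pi$ on $e_2$, and nonnegative numbers with sum $t$ on the other boundary edges. Therefore

$$A\geq\tfrac12\sin t,\qquad E_D\leq\pi^2\|dx\|^2+t^2\|dy\|^2\leq\frac{Ct}{\sqrt\sigma}.\qquad∎$$

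**Corollary 5.4.** *Let $\mathcal B(\omega)$ be the supremum of $\hat\beta(\mathcal M)$ over all Delaunay meshes with $\omega^+(\mathcal M)\leq\omega$. Then*

$$\frac c{\sqrt{\pi-\omega}}\leq\mathcal B(\omega)\leq\frac C{\sqrt{\pi-\omega}}\quad(0\leq\omega<\pi),\qquad\mathcal B(\omega)=\infty\quad(\omega\geq\pi).$$

*The same holds with $\beta_0$ in place of $\hat\beta$.*

*Proof.* Theorem 5.3 gives the upper bound. When $\pi-\omega$ is small and positive, apply Theorem 3.1 with $\gamma=\omega/2$ and $\varepsilon=2(\pi-\omega)$. The pyramid has curvature $\omega$ and

$$\hat\beta\geq\bigl(140(\pi-\omega)\bigr)^{-1/2}-3 .$$

For the remaining $\omega<\pi$, Theorem 3.2 gives $\mathcal B(\omega)\geq5/4$. The case $\omega\geq\pi$ follows by monotonicity. ∎

## 6. An explicit bound for flat meshes

The constant in Theorem 5.3 is large. For flat meshes, a direct argument gives a small one.

**Theorem 6.1.** *If every interior vertex of a Delaunay mesh has zero curvature, then $\beta_0<\pi$.*

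*Proof.* Consider the Delaunay tessellation of $D\mathcal M$ on the boundary vertices alone. By (G1), it contains every boundary edge. It therefore yields a triangulation of $\mathcal M$ with no interior vertices, nonnegative weights, and acute angles opposite the boundary.

By Rippa's theorem [13, 4], a Delaunay triangulation minimizes the Dirichlet energy among all geodesic triangulations with the same vertices and vertex values. Reinserting the interior vertices with interpolated values shows that the original mesh has no greater energy than the new one. We may therefore work with the new triangulation, whose dual graph is a tree.

Some triangle of largest circumradius is nonobtuse. Indeed, crossing the longest edge of an obtuse triangle cannot decrease the circumradius, and if the next triangle is obtuse, its longest edge is strictly longer. Root the tree at such a nonobtuse triangle and scale its circumradius to $1$.

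For a configuration, let $2y_e$ be the arc cut off by $e$ on the side away from the root. Using $y-\frac12\sin2y\leq2y^2/\pi$ for $y\geq0$, we obtain

$$E_D+\pi(\pi-A)\leq Q:=\sum_e2c_ey_e^2+2\sum_{e\subset\partial\mathcal M}y_e^2. \tag{6.1}$$

Let $a$ be the angle opposite $e$ on the root side. We claim that, for any $y_e$, the arcs beyond $e$ can be chosen so that $e$ and the edges beyond it contribute at most $y_e^2(\cot a+4/\ell_e)$ to $Q$. For a boundary edge, this holds because $\ell_e\leq2$.

For an interior edge, let the next triangle have circumradius $r\leq1$, angle $\alpha$ opposite $e$, and other angles $a_1,a_2$. The function

$$H_r(a)=a\,\frac{\cos a+2/r}{\sin a}$$

is strictly increasing on $(0,\pi)$, because $a/\sin a$ and $a\cot a+2a/\sin a$ are nonconstant and have nonnegative Taylor coefficients.

Split $y_e$ in the ratio $a_1:a_2$. By induction, the two branches contribute at most

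$$\frac{y_e^2}{(a_1+a_2)^2}\sum_{i=1}^2a_iH_r(a_i)\leq y_e^2\,\frac{H_r(a_1+a_2)}{a_1+a_2}=y_e^2\Bigl(\frac4{\ell_e}-\cot\alpha\Bigr).$$

Adding $2c_ey_e^2=(\cot a+\cot\alpha)y_e^2$ proves the claim.

On the three root edges, take $y_e$ equal to the opposite angles $a_i\leq\pi/2$. Then

$$Q\leq\sum_{i=1}^3a_iH_1(a_i)<\pi H_1(\pi/2)=\pi^2 .$$

By (6.1), $E_D<\pi A$. ∎

## 7. Concluding remarks

For meshes with positive cotangent weights, the existence theorem of [10] holds without its technical assumption. Its threshold is bounded in terms of the total positive curvature exactly when that curvature is below $\pi$, and the worst case has order $(\pi-\omega^+)^{-1/2}$. The hypothesis $\hat\beta<1$ cannot simply be dropped: the conformal energy may have no nontrivial order-preserving local minimizer, even on a planar mesh.

We have not determined the best constants. In particular, Theorems 3.2 and 6.1 place the supremum of $\hat\beta$ over planar Delaunay meshes in $[5/4,\pi]$, and its exact value remains open.
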